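# Distance Optimal Formation Control for Sparse Random Formations on Grids of Dimension at Least Three: The Exact Order of the Convergence Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— Suppose that $n$ indistinguishable agents have uniformly random initial and goal vertices on an obstacle-free cubic grid with $V$ vertices and fixed dimension $d\ge3$. Assume that their mean spacing $\lambda=(V/n)^{1/d}$ is at least a certain power of $\log n$. We prove that, with high probability, the fastest distance optimal plan takes $\Theta(\lambda(\log n)^{1/(d-2)})$ steps, while the fastest unrestricted plan takes $\Theta(\lambda(\log n)^{1/d})$ steps. The main step determines the order of the longest path in every assignment of minimum total length. The upper bound also holds for Euclidean distances, and so bounds the longest edge of the classical minimum length random bipartite matching in dimension $d\ge 3$.

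## I. INTRODUCTION

This paper determines how long distance optimal formation control takes on a typical sparse instance. We place $n$ initial vertices and $n$ goal vertices at random on the grid $\{1,\dots,N\}^d$, with $d\ge3$ fixed. We assume that the spacing $\lambda=N/n^{1/d}$ is at least $(\log n)^A$, for a constant $A=A(d)$. Let $T_{\rm dist}$ be the least convergence time of a collision-free plan of minimum total distance, and $T_{\min}$ the least convergence time of any collision-free plan. We show that, with probability tending to one,

$$T_{\rm dist}=\Theta\big(\lambda(\log n)^{1/(d-2)}\big),\qquad T_{\min}=\Theta\big(\lambda(\log n)^{1/d}\big).$$

The first estimate is our contribution; the second follows quickly from known matching bounds. In three dimensions, distance optimality thus slows convergence by a factor of order $(\log n)^{2/3}$. The order of $T_{\rm dist}$ is attained however ties between optimal assignments are broken.

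Yu and LaValle [1] proved that a distance optimal plan on any connected graph can finish in $n+\ell-1$ steps, where $\ell$ is the largest distance from an initial vertex to a goal. They gave an example in which distance and time optimality conflict. They also observed much faster convergence in random planar experiments, and asked for bounds that reflect the graph and the distribution of agents and goals. In our setting their guarantee has order $n+N$. Other work gives a distributed schedule with the same guarantee [2], optimal algorithms based on network flow [3], time within a constant factor of optimal on planar grids [4], and time bounds for random labeled instances [5].

The obstacle is a question about random matchings. For $d\ge3$, the minimum total length has order $n\lambda$ [6], [7], and the minimum possible longest edge has order $\lambda(\log n)^{1/d}$ [8], [9]. Neither fact bounds the longest edge of the matching that minimizes total length. The matchings with light tails constructed in [10] are not required to minimize length. Holroyd, Janson and Wästlund [11] construct locally minimal matchings for $d\ge3$, but their tail estimates concern $d=1$. For squared distances, optimal matchings can be studied by linearizing the Monge–Ampère equation [12], [13]. That method uses strict convexity of the cost, which total length lacks. We know of no earlier bound of the form $\lambda(\log n)^{O(1)}$ for total length.

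Our upper bound shows that the dual potential has small slope at all large scales. It proceeds from coarse to fine scales, as in quantitative homogenization [14], and uses the classical devices of comparison with translates and iteration over level sets [15]. The missing convexity comes from shifting the goals slightly while the initial vertices stay fixed. Shifts of the disorder play a related role for random minimal surfaces in [16]. For the lower bound, we construct nested local patterns that force a long path in every optimal assignment.

Section II sets up the model. Sections III and IV bound the longest path from above and below. Section V turns these bounds into convergence times, and Section VI lists open problems.

## II. MODELING RANDOM FORMATIONS ON GRIDS

### A. Plans and Assignments

Fix $d\ge3$ and let $V=N^d$. In one step, each agent stays in place or moves to an adjacent grid vertex. Two agents may not share a vertex or exchange positions along an edge. A *plan* takes the occupied set from $X$ to $Y$, and its *convergence time* is its number of steps.

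An *assignment* is a perfect matching of $X$ with $Y$, written as pairs $(a,b)$. The *length* of a pair is the distance between its ends, and an assignment is *optimal* if its total length is minimum. By [1], this minimum is also the least total distance of a plan.

**Problem 1 (Random Formation Control)** *Let $(X,Y)$ be a uniformly random pair of disjoint $n$-element sets of vertices. Determine $T_{\rm dist}$ and $T_{\min}$.*

Throughout, $n$ is large and

$$\lambda=(V/n)^{1/d}\ge(\log n)^A, \tag{1}$$

where $A$ is sufficiently large in terms of $d$. Positive constants $c,C$ depend only on $d$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly under (1).

### B. Potentials

Until Section V, we divide all lengths by $\lambda$. The vertices become the centers of the $N^d$ congruent subcubes of $\Omega=[0,D]^d$, where $D=n^{1/d}$. Adjacent vertices are $1/\lambda$ apart, and $X$ and $Y$ each have mean density one. Write $\|\cdot\|$ for the $\ell_1$ norm, $B(z,r)$ for its balls, and $|\Gamma|$ for the volume of a region. Put

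$$\xi_\Gamma(f)=\sum_{b\in Y\cap\Gamma}f(b)-\sum_{a\in X\cap\Gamma}f(a),$$

and omit $\Gamma$ when summing over all points.

A *potential* is a 1-Lipschitz function $\varphi$ on $\Omega$ that maximizes $\xi(\varphi)$. By Kantorovich–Rubinstein duality, every potential and every pair of every optimal assignment satisfy

$$\varphi(b)-\varphi(a)=\|b-a\|. \tag{2}$$

Hence $\varphi$ rises at unit rate along every shortest path from $a$ to $b$.

To *clamp* $f$ between $f^-\le f^+$ is to replace it by $\max(f^-,\min(f,f^+))$. The Lipschitz constant of the result is at most the largest of the three constants.

### C. Probabilistic Tools

In the *independent model*, each vertex is independently labeled initial, goal or empty, with probabilities $p,p,1-2p$, where $p=\lambda^{-d}$. Conditioning on $|X|=|Y|=n$ gives Problem 1. By Stirling's formula, this condition has probability at least $c/n$. Given the labels of at most half the vertices, it has probability at most $C/n$.

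Thus any event is at most $Cn$ times as likely in Problem 1 as in the independent model. If the event depends on at most half the vertices, the factor is at most $C$. We call these facts the *transfer bounds*.

Suppose that, in the independent model, $Z$ depends on a set of vertices expected to hold $\mu$ points, and changing one label changes $Z$ by at most $b$. The Doob martingale of $Z$ has increments at most $b$ and conditional variances at most $2pb^2$. Freedman's inequality [17] gives

$$\operatorname{Var}Z\le b^2\mu,\qquad \Pr(|Z-\mathbb EZ|\ge x)\le2e^{-cx^2/(b^2\mu)}\quad(0\le x\le b\mu). \tag{3}$$

The next lemma adapts the dyadic estimate of [6] to long boxes.

**Lemma 2** *Let $\Gamma$ be a box with sides $(r/\rho)\times r\times\dots\times r$, where $\rho\le1$ and $\min(r,\rho^{1/d})\ge1/\lambda$. Let $\mathcal F$ consist of the 1-Lipschitz functions $\theta$ on $\Gamma$ with $|\theta|\le r$ and with total variation at most $r$ on each line parallel to the first axis. In the independent model,*

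$$\mathbb E\sup_{\theta\in\mathcal F}|\xi_\Gamma(\theta)|\le C|\Gamma|\rho^{1/(2d)}.$$

PROOF. Let $\mu=|\Gamma|=r^d/\rho$. If $\mu<1$, then $r<\rho^{1/d}$ and the trivial bound $Cr\mu$ suffices. Otherwise, divide $\Gamma$ into $2^{jd}$ congruent boxes for each $j\le J$, where $J$ is maximal with $2^{Jd}\le\mu$.

The oscillation of $\theta$ on a box of level $j$ is at most $Cr2^{-j}/\rho$. By the variation bound, its average over these boxes is at most $Cr2^{-j}$. Its normalized $L^{2d/(2d-1)}$ norm over the boxes is therefore at most $Cr2^{-j}\rho^{-1/(2d)}$.

Telescope $\theta$ through its values at the box centers. At level $j$, each difference multiplies a signed count whose $L^{2d}$ norm is at most $C(\mu2^{-jd})^{1/2}$. By Hölder's inequality, this level contributes at most

$$Cr\rho^{-1/(2d)}\mu^{1/2}\,2^{j(d/2-1)}$$

to the expected supremum. The remainder inside the boxes of level $J$ obeys the same bound with $j=J$, using unsigned counts. Since $d\ge3$, the sum is at most $Cr\rho^{-1/(2d)}\mu^{1-1/d}=C\mu\rho^{1/(2d)}$. □

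## III. BOUNDING THE LENGTHS OF DISTANCE OPTIMAL PATHS

Everything in this section also holds when $\|\cdot\|$ is the Euclidean norm and assignments and potentials are defined using that norm.

Fix an optimal assignment and a potential $\varphi$. Extend the points, the pairs and $\varphi$ to $\mathbb R^d$ by repeated reflection in the faces of $\Omega$. Then $\varphi$ is 1-Lipschitz, has period $2D$ in each coordinate, and satisfies (2). Define its *slope at scale $h$* on a set $S$ by

$$M_h(S)=\sup_{z\in S}\ \max_{e=\pm e_i}\frac{|\varphi(z+he)-\varphi(z)|}{h}.$$

We have $M_{2D}=0$. We will show that halving the scale barely increases the slope.

### A. Typical Cells

Let $h=D2^{-j}$ with $j\ge0$, and let $\beta>0$ be smaller than a suitable constant. Choose:

- a multiple $t$ of $1/\lambda$ in $[\beta^{2d(d+2)},2\beta^{2d(d+2)}]$;
- a power of two $\tau\in(t^2/2,t^2]$;
- $s=\tau h$ and $R=h/\tau^3$.

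We assume

$$\lambda\ge\beta^{-C_0},\qquad h\ge\beta^{-C_0}, \tag{4}$$

with $C_0=C_0(d)$ large. In particular, $t$ exists, $1/\lambda\le\tau^2$ and $\tau^2s\ge1$. The dyadic subcubes of the copies of $\Omega$ with sides $h$, $s$ and $\tau s$ are called *blocks*, *cells* and *tiles*, respectively. They are half-open when counting points.

For a cell $Q$ with center $c_Q$ and a shift $w\in\{0,\pm te_1,\dots,\pm te_d\}$, define the *gain*

$$g_Q^w(f)=\sum_{b\in Y\cap Q}\big(f(b+w)-f(c_Q)\big)-\sum_{a\in X\cap Q}\big(f(a)-f(c_Q)\big).$$

It is linear in $f$ and vanishes on constants. Write $g_Q=g_Q^0$.

Consider the 1-Lipschitz functions on $[-s,s]^d$ that vanish at the origin. Fix a $\tau^2s$-net $\mathcal N$ of this class in the uniform norm, with $|\mathcal N|\le\exp(\tau^{-3d})$. For $u\in\mathcal N$, let $F_Q^w(u)$ be the maximum of $g_Q^w(f)$ over 1-Lipschitz $f$ with $|f(c_Q+\cdot)-u|\le\tau^2s$ on $[-s,s]^d$.

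Call a goal $b$ *aligned* if some initial point $a$ in the same copy of $\Omega$ has $\|b-a\|\le t^{-1/(2d)}$ and $|b_i-a_i|\le\sqrt t$ for some $i$. A cell $Q$ is *typical* if the following hold.

**(T1)** Each tile $P\subset Q$ holds at most $4|P|$ points, and every Lipschitz $\theta$ satisfies
$$|\xi_P(\theta)|\le C|P|\Big(\operatorname{Lip}\theta+\frac\tau h\sup_P|\theta|\Big).$$

**(T2)** $Q$ holds at most $Ct^{1/(2d)}s^d$ aligned goals.

**(T3)** Each $F_Q^w(u)$ is within $\tau s^d$ of its mean in the independent model.

**Lemma 3** *A given cell fails to be typical with probability at most $C\exp(-\beta^{C_0}h^{d-2})$.*

PROOF. By the transfer bounds we may use the independent model.

For (T1), split $\theta$ into its value at the center of $P$ and a remainder. Lemma 2 with $\rho=1$, together with (3), controls all remainders except with probability $2\exp(-c(\tau s)^{d-2})$. By (3), the count bound and $|\xi_P(1)|\le\tau|P|/h$ fail with probability at most $C\exp(-c\tau^2|P|/h^2)$.

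For (T2), there are at most $Cs^d$ initial points within distance $s$ of $Q$, except with probability $e^{-cs^d}$. Each makes a region of volume at most $Ct^{1/(2d)}$ aligned. Given $X$, the goal labels are independent, so Chernoff's bound gives failure probability at most $\exp(-ct^{1/(2d)}s^d)$.

For (T3), one label changes $F_Q^w(u)$ by at most $Cs$. By (3), the failure probability is at most $C|\mathcal N|\exp(-c\tau^2s^{d-2})$.

For large $C_0$, summing these bounds and using (4) proves the lemma. □

A function can be moved from one typical cell to another with almost the same shape and gain. The effect of shifting the goals can also be predicted.

**Lemma 4** *Let $Q,Q'$ be typical cells, possibly equal, let $w$ be a shift, and let $f$ be 1-Lipschitz. There is a 1-Lipschitz $f'$ with $|f'(z+c_{Q'}-c_Q)-f(z)|\le2\tau^2s$ for $z\in Q$, such that*

$$g_{Q'}^w(f')\ge g_Q(f)+\int_Q w\cdot\nabla f-C\tau s^d.$$

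PROOF. We first show that, in the independent model, every $u\in\mathcal N$ satisfies

$$\mathbb EF_{Q'}^w(u)\ge\mathbb EF_Q^0(u)+\int_{[-s/2,s/2]^d}w\cdot\nabla u-C\tau^2s^d. \tag{5}$$

Relative to their centers, the vertex sets of $Q$ and $Q'$ agree after a translation of length $O(1/\lambda)$ and the deletion of boundary layers. These layers hold $O(s^{d-1}/\lambda)$ points in expectation. The resulting error is $O(s^d/\lambda)$, so we may take $Q'=Q$.

Write $X=\tilde X\setminus\tilde Y$ and $Y=\tilde Y\setminus\tilde X$, where $\tilde X,\tilde Y$ are independent Bernoulli sets of density $\tilde p\le 1/2$ with $\tilde p(1-\tilde p)=p$. Using $\tilde X,\tilde Y$ in place of $X,Y$ leaves $g_Q$ unchanged. It changes $g_Q^w$ by at most $t|\tilde X\cap\tilde Y\cap Q|$, whose mean is $O(ps^d)$.

For $w\ne0$, let $b^\circ$ be $b+w$ wrapped cyclically into the vertex set of $Q$. Then $(\tilde X,\tilde Y^\circ)$ has the same law in $Q$ as $(\tilde X,\tilde Y)$. The shifted gain of $f$ for $(\tilde X,\tilde Y)$ equals its unshifted gain for $(\tilde X,\tilde Y^\circ)$ plus

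$$\sum_b\big(f(b+w)-f(b^\circ)\big).$$

Only goals in a slab of thickness $t$ along one face contribute. If $f$ is admissible for $F_Q^w(u)$, each term is within $C\tau^2s$ of the difference of $u$ between the projections of $b-c_Q$ onto that face and the opposite face. The expected sum of these differences is a Riemann sum for $\int w\cdot\nabla u$, with error $O(s^d/\lambda)$. This proves (5).

Now normalize the given $f$ by $f(c_Q)=0$, and choose $u\in\mathcal N$ approximating $f(c_Q+\cdot)$. Let $f'$ attain $F_{Q'}^w(u)$. We have $g_Q(f)\le F_Q^0(u)$. The integrals for $f$ and $u$ depend only on boundary values, so they differ by $O(\tau^2s^d)$. Apply (T3) and (5). □

### B. Comparing the Potential with Its Translate

In this subsection, fix a point $z_0$ and assume that

$$\text{every cell meeting }B(z_0,R)\text{ is typical, and}\quad m:=M_{2h}(B(z_0,R))\le\frac1{4d}. \tag{6}$$

All blocks considered lie in $B(z_0,R/2)$.

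**Lemma 5** *The pairs with an end in a given block have total length at most $Ch^d$.*

PROOF. Walking in axis-parallel steps of length $2h$ shows that, for $z,z'$ near the block,

$$|\varphi(z)-\varphi(z')|\le\|z-z'\|/4+2dh.$$

By (2), the pairs in question have length less than $3dh$. They lie in $B=B(z_1,4dh)$, where $z_1$ is the center of the block.

Inside $B(z_1,8dh)$, let $f$ be $\varphi$ clamped between $\varphi(z_1)\pm\operatorname{dist}(\cdot,B)$. The displayed inequality gives $f=\varphi$ on the boundary of this larger ball. Put $f=\varphi$ outside it. Then $f$ is 1-Lipschitz and constant on $B$, and

$$\xi(\varphi-f)=\sum_{(a,b)}\big(\|b-a\|-f(b)+f(a)\big).$$

Every term is nonnegative, and pairs inside $B$ contribute their full length. By (T1), the left side is at most $Ch^d$. □

**Lemma 6** *Let $U$ be a union of blocks. Let $u$ be $(1+\tau)$-Lipschitz, with $u=\varphi$ outside $U$ and $|u-\varphi|\le h$. For each cell $Q\subset U$, choose a shift $w_Q$ and a 1-Lipschitz $f_Q$ with $|f_Q-u|\le C\tau^2s$ on $Q$. Then*

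$$\sum_Q\big(g_Q^{w_Q}(f_Q)-g_Q(\varphi)\big)\le\sum_Q\ \sum_{(a,b):\,b\in Q}\big(\|b+w_Q-a\|-\|b-a\|\big)+C\tau|U|.$$

PROOF. On $Q$, let $f$ be $f_Q$ clamped between $u\pm\tau\operatorname{dist}(\cdot,\partial Q)$. Outside $U$, put $f=\varphi$. Then $f$ is globally $(1+2\tau)$-Lipschitz.

Within $Q$, the function $f-f_Q$ vanishes except at distance $O(\tau s)$ from $\partial Q$. That layer is covered by tiles of total volume $O(\tau s^d)$. Apply (T1) to these tiles, and note that shifting one of their goals changes its term by $O(t)$. This gives

$$|g_Q^{w_Q}(f-f_Q)|\le C\tau s^d.$$

Put $w_b=w_Q$ for $b\in Q$, and $w_b=0$ for $b\notin U$. Summing over the pairs with an end in $U$ and using (2),

$$\sum_{(a,b)}\big(f(b+w_b)-f(a)-\|b-a\|\big)=\sum_Q\Big(g_Q^{w_Q}(f)-g_Q(\varphi)+(f-\varphi)(c_Q)\,\xi_Q(1)\Big).$$

By (T1), the last terms on the right sum to $O(\tau|U|)$. On the left, $f(b+w_b)-f(a)\le(1+2\tau)\|b+w_b-a\|$. By Lemma 5 and the count bound in (T1), the terms with factor $2\tau$ sum to $O(\tau|U|)$. □

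**Proposition 7** *Under (4) and (6), $M_h(\{z_0\})\le m+\beta$.*

PROOF. Suppose not. Then, for some $e=\pm e_i$, the function $v(z)=\varphi(z+he)-\varphi(z)$ exceeds $(m+\beta)h$ at a point $z_*$ within distance $h$ of $z_0$. Let $J=8d^2(d+2)+1$. For $0\le j\le J$, put

$$\kappa_j(z)=\Big(m+\frac{j\beta}J\Big)h+\tau^2\|z-z_*\|,\qquad\theta_j=(v-\kappa_j)_+.$$

Let $n_j$ be the number of blocks meeting $\{\theta_j>0\}$. Since $v\le h$, this set lies in $B(z_*,h/\tau^2)$. Therefore

$$n_J\ge1,\qquad n_0\le C\tau^{-2d}\le C\beta^{1-J}. \tag{7}$$

Also, $v(z)+v(z+he)\le2mh$ in this ball, so

$$\theta_j(z)>0\ \Longrightarrow\ \theta_j(z+he)=0. \tag{8}$$

We show that $n_{j+1}\le\beta n_j$, which contradicts (7) for small $\beta$. Fix $j<J$, write $\theta=\theta_j$ and $\kappa=\kappa_j$, and let $U$ be the union of the $n_j$ blocks.

*Step 1: exchanging the potential with its translate.* Define

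$$\begin{aligned}u_1(z)&=\varphi(z)+\theta(z)=\max\big(\varphi(z),\varphi(z+he)-\kappa(z)\big),\\ u_2(z+he)&=\varphi(z+he)-\theta(z)=\min\big(\varphi(z+he),\varphi(z)+\kappa(z)\big).\end{aligned}$$

Both are $(1+\tau^2)$-Lipschitz. They equal $\varphi$ outside $U$ and $U+he$, respectively.

For a cell $Q\subset U$, let $Q'=Q+he$. Use Lemma 4 with zero shift to move $\varphi$ from $Q'$ to $Q$, subtract $\kappa(c_Q)$, and call the result $\psi$. On $Q$, the function $\max(\varphi,\psi)$ is within $C\tau^2s$ of $u_1$. Likewise, $\min(\varphi,\psi)+\kappa(c_Q)$ is within $C\tau^2s$ of $u_2(\cdot+he)$. By linearity,

$$g_Q(\max(\varphi,\psi))+g_Q(\min(\varphi,\psi))\ge g_Q(\varphi)+g_{Q'}(\varphi)-C\tau s^d.$$

*Step 2: shifting the goals.* Choose $w_Q=\pm te$ so that $\int_Qw_Q\cdot\nabla\theta=t|\int_Q\partial_e\theta|$. Apply Lemma 4 three more times:

- move $\max(\varphi,\psi)$ from $Q$ to $Q$ with shift $w_Q$, obtaining $f^1$;
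- move $\min(\varphi,\psi)+\kappa(c_Q)$ from $Q$ to $Q'$ with zero shift, obtaining $f^2$;
- move $\varphi$ from $Q$ to $Q$ with shift $-w_Q$, obtaining $f^3$.

The integrals of $w_Q\cdot\nabla\varphi$ cancel, leaving

$$g_Q^{w_Q}(f^1)+g_{Q'}(f^2)+g_Q^{-w_Q}(f^3)\ge2g_Q(\varphi)+g_{Q'}(\varphi)+t\Big|\int_Q\partial_e\theta\Big|-C\tau s^d.$$

Apply Lemma 6 to these three families, with $u_1$ on $U$, $u_2$ on $U+he$, and $\varphi$ on $U$. Adding the results gives

$$t\sum_Q\Big|\int_Q\partial_e\theta\Big|\le\sum_{(a,b):\,b\in U}\Delta(b-a)+C\tau|U|,$$

where $\Delta(z)=\|z+te\|+\|z-te\|-2\|z\|$.

Always $\Delta\le2t$. If $|z_i|>\sqrt t$, then $\Delta(z)=0$ for the $\ell_1$ norm, and $\Delta(z)\le t^2/\|z\|\le t^{3/2}$ for the Euclidean norm. Every other pair has an aligned goal or has length greater than $t^{-1/(2d)}$. By (T2) and Lemma 5, there are at most $Ct^{1/(2d)}|U|$ such pairs. Since $\tau\le t^2$,

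$$\sum_Q\Big|\int_Q\partial_e\theta\Big|\le Ct^{1/(2d)}|U|\le C\beta^{d+2}h^dn_j. \tag{9}$$

*Step 3: counting blocks.* Each block counted by $n_{j+1}$ contains a point where $\theta\ge\beta h/J$. As $\theta$ is 3-Lipschitz, $\theta\ge c\beta h$ on a cube of side $c\beta h$ around that point. This cube contains at least $c(\beta h/s)^{d-1}$ cell faces lying in one hyperplane perpendicular to $e$.

By (8), $\theta$ vanishes on the translate of each such face by $he$. The column of cells between a face and its translate therefore contributes at least $c\beta hs^{d-1}$ to the left side of (9). Together, these columns contribute at least $c\beta^dh^d$.

Each cell is used for only boundedly many blocks. Thus $c\beta^dn_{j+1}\le C\beta^{d+2}n_j$, and $n_{j+1}\le\beta n_j$ for small $\beta$. □

### C. The Longest Path

**Theorem 8** *Assume (1). For each $z\in\Omega$ and $r\ge1$, with probability at least $1-Ce^{-cr^{d-2}}$, every potential satisfies*

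$$|\varphi(z')-\varphi(z)|\le r/2\qquad\text{for all }z'\in B(z,r).$$

PROOF. We may assume that $r$ exceeds a large constant, and that $r\le2dD$, since $\varphi$ oscillates by at most $dD$. Let $h_0$ be the largest number of the form $D2^{-i}$ not exceeding $r/(4d)$. For each scale $h_j=2^jh_0\le D$, put

$$\beta_j=\eta\max\big(2^{-j/(2C_0)},\,1/\log n\big).$$

There are $O(\log n)$ scales, so a small constant $\eta$ makes $\sum_j\beta_j\le1/(4d)$. Condition (4) holds at every scale, by (1) and because $h_0$ is large.

Let $R_j$ be the value of $R$ at scale $j$, and put $S_j=B(z,r+\sum_{i<j}R_i)$. At most $\beta_j^{-C}$ cells of scale $j$ meet $S_{j+1}$. By Lemma 3, all these cells are typical except with probability

$$\sum_jC2^{Cj}\exp\big(-c2^{j/2}h_0^{d-2}\big)\le Ce^{-cr^{d-2}}.$$

Typicality does not depend on the potential. Starting from $M_{2D}=0$, Proposition 7 gives $M_{h_j}(S_j)\le\sum_{i\ge j}\beta_i$ by downward induction. In particular, $M_{h_0}(B(z,r))\le1/(4d)$. Walking from $z$ toward $z'$ in axis-parallel steps of length $h_0$ yields

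$$|\varphi(z')-\varphi(z)|\le r/4+dh_0\le r/2.\qquad\square$$

**Corollary 9** *Assume (1). With probability at least $1-1/n$, every pair of every optimal assignment has length at most $C(\log n)^{1/(d-2)}$.*

*For two independent uniform samples of $n$ points in $[0,1]^d$, $d\ge3$, with the same probability, the bipartite matching of minimum total Euclidean length has no edge longer than $Cn^{-1/d}(\log n)^{1/(d-2)}$.*

PROOF. Suppose a pair of length at least $r$ starts within $r/10$ of $z$. Following it for distance $0.9r$ reaches a point $z'\in B(z,r)$ with $\varphi(z')-\varphi(z)\ge0.8r$. Apply Theorem 8 with $r=C(\log n)^{1/(d-2)}$ at the $O(n)$ integer points of $\Omega$.

For the second statement, round the samples to the grid and let $N\to\infty$ with $n$ fixed. With probability tending to one, the rounded points are distinct, and they then have the law of Problem 1. The Euclidean optimum is almost surely unique [11, Proposition 9], so it stays optimal after sufficiently fine rounding. The Euclidean version of the first statement is uniform in $N$, and the claim follows. □

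## IV. FORCING A LONG DISTANCE OPTIMAL PATH

We return to the $\ell_1$ norm on $\Omega$. We plant a pattern that barely changes the law of the instance, and show that it pins the potential along successively thinner tubes.

### A. The Pattern

Choose a small constant $\varepsilon$, then a large constant $K$, then a small constant $c_0$. In this section, $C$ is independent of these choices, while $C'$ may depend on $\varepsilon$ and $K$. Put

$$L=c_0(\log n)^{1/(d-2)},\quad\rho_k=\varepsilon^{k+1},\quad r_k=\rho_kL,\quad\mu_k=Lr_k^{d-1},\quad q_k=\big\lceil K\mu_k\rho_k^{1/(2d)}/r_k\big\rceil.$$

Let $k_*=O(\log L)$ be the first index with $\mu_{k_*}\le1/\log L$. Since $\mu_k=L^d\rho_k^{d-1}$, every $k\le k_*$ satisfies

$$\mu_k\ge L,\qquad\text{or}\qquad\rho_k\le1/L\ \text{ and }\ \mu_k\ge\varepsilon^{d-1}/\log L. \tag{10}$$

The quantity rounded in $q_k$ equals $K\mu_k^{1-1/d}\rho_k^{-1/(2d)}$, which exceeds one by (10). Consequently $\sum_{j=k}^{k_*}q_jr_j\le Cq_kr_k$.

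Choose $\lceil\sqrt n\rceil$ disjoint cubes of side $100L$ in $\Omega$, centered at vertices, and call them *windows*. In a window, use coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ about its center. In this section, $e_i$ denotes a basis vector of $\mathbb R^{d-1}$.

Let $I_0=[3L,4L]$, and let $I_k=[L+2^{-k}L,\,L+2^{1-k}L]$ for $k\ge1$. Write $x_k=\min I_k$. A *pad* is a box

$$P_k(I,y)=I\times\big(y+[-\varepsilon r_k,\varepsilon r_k]^{d-1}\big).$$

The pattern consists of the following *planted pairs*, each going from an initial point to a goal.

- **Stage $k$**, for $0\le k\le k_*$. For each $\sigma\in\{\pm1\}^{d-1}$ and each $i$, there are $q_k$ pairs from $P_k(-I_k,r_k\sigma)$ to $P_k(I_k,r_k\sigma_ie_i)$.
- **Reversed pairs**, counted in stage 0. There are $q_0$ pairs from $P_0([8L,9L],r_0e_1)$ to $P_0([5L,6L],r_0e_1)$, and $q_0$ pairs from $P_0([-6L,-5L],r_0e_1)$ to $P_0([-9L,-8L],r_0e_1)$.
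- **One last pair** $(a_*,b_*)$, from $P_{k_*}([-L/2,-L/4],0)$ to $P_{k_*}([L/4,L/2],0)$.

There are $q\le C'\log^2n$ pairs in all. This pairing is only a bookkeeping device and need not belong to an optimal assignment.

The *planted model* picks a uniformly random window and places these points at distinct uniformly random vertices of their pads. It then places $n-q$ *background* points of each kind uniformly on the remaining vertices.

**Lemma 10** *If $c_0$ is small, the total variation distance between the planted model and Problem 1 tends to zero.*

PROOF. List the distinct pads of a window $W$; they are disjoint. Suppose pad $j$ has $V_j$ vertices and receives $m_j$ planted points. Let $N_j$ count all points of that kind in the pad. With $(x)_m$ denoting a falling factorial, the model planted in $W$ has density

$$\Lambda_W=\prod_j(N_j)_{m_j}\Big/\ \mathbb E\prod_j(N_j)_{m_j}$$

with respect to Problem 1. Since $q^2=o(n)$, disjoint pads satisfy

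$$\mathbb E\prod_j(N_j)_{l_j}=(1+o(1))\prod_jp^{l_j}(V_j)_{l_j}\qquad\text{whenever }\sum_jl_j\le4q.$$

Thus $\mathbb E\Lambda_W\Lambda_{W'}=1+o(1)$ for distinct windows.

By (1), $V_j\ge2m_j$, and $pV_j$ is at least half the volume of pad $j$. The identity $(x)_m^2=\sum_i\binom mi^2i!\,(x)_{2m-i}$ now gives

$$\log\mathbb E\Lambda_W^2\le o(1)+\sum_j\frac{2m_j^2}{pV_j}\le C'\log L+C'\sum_k\frac{2^kq_k^2}{\mu_k}\le C'L^{d-2}.$$

The term $C'\log L$ accounts for the last pair. For the final inequality, use $q_k^2/\mu_k\le C'Lr_k^{d-3}\rho_k^{1/d}$ and $\varepsilon^{1/d}\le1/4$.

For small $c_0$, we obtain $\mathbb E\Lambda_W^2\le n^{1/4}$. The average of $\Lambda_W$ over the windows therefore has mean one and variance $o(1)$. □

Write $\xi=\xi^0+\pi$, where $\xi^0$ sums over the background and $\pi$ over the planted points. Let $\varphi_0$ be a potential for the background alone. Define the tubes

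$$\Gamma_k=[-9L,9L]\times[-3r_k/4,3r_k/4]^{d-1}.$$

**Lemma 11** *In the planted model, the following hold with high probability.*

1. *$|\varphi_0-\varphi_0(0)|\le20L$ on $B(0,40L)$.*
2. *Every 2-Lipschitz $\theta$ supported in $B(0,40L)$ satisfies $|\xi^0(\theta)|\le CL^d$.*
3. *For $k<k_*$, every $\theta$ in the class $\mathcal F$ of Lemma 2 on $\Gamma_k$ satisfies $|\xi^0_{\Gamma_k}(\theta)|\le C\mu_k\rho_k^{1/(2d)}$.*
4. *There is no background point in $[-L,L]\times[-r_{k_*},r_{k_*}]^{d-1}$.*

PROOF. Except with probability $O(qp)=o(1)$, the background can be coupled to agree with an independent instance of Problem 1 having $n-q$ agents. Its spacing is $(1+o(1))\lambda$. Theorem 8 gives the first claim.

For the others we use the transfer bounds. The second claim follows from Lemma 2 with $\rho=1$ and (3). For the third, Lemma 2, (3) and Chebyshev's inequality bound the failure probability at stage $k$ by

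$$\frac{Cr_k^2\mu_k}{\mu_k^2\rho_k^{1/d}}=C\rho_k^{1/d}\mu_k^{-(d-2)/d}\le C'L^{-1/d}\log L,$$

using (10). The sum over $k$ tends to zero. The fourth claim fails with probability $O(\mu_{k_*})=o(1)$. □

### B. Pinning the Potential

Assume the conclusions of Lemma 11, and let $\varphi$ be a potential for the whole instance. Define

$$\delta(z,z')=\|z'-z\|-\varphi(z')+\varphi(z)\ge0.$$

If $z'$ lies in the box spanned by $z$ and $z''$, then $\delta(z,z'')=\delta(z,z')+\delta(z',z'')$.

**Lemma 12** *For each $k\le k_*$ there is a number $\gamma_k$ such that*

$$|\varphi(x,\pm r_ke_i)-x-\gamma_k|\le C\varepsilon r_k\qquad(|x|\le x_k,\ 1\le i\le d-1). \tag{11}$$

PROOF. Let $\omega(x)=x$ on $[-4L,4L]$, continued with slope $-1$ on both sides, and put

$$u(x,y)=\omega(x)-\|y\|.$$

This function is 1-Lipschitz. Each planted pair of stage $j$ has $u(b)-u(a)\ge\|b-a\|-C\varepsilon r_j$, and the last pair satisfies this with $j=k_*$. We prove by induction that

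$$\sum_{(a,b)\text{ in stage }k}\delta(a,b)\le C\varepsilon q_kr_k. \tag{12}$$

*Step 1: (12) implies (11).* For each $(\sigma,i)$, some corresponding pair has $\delta\le C\varepsilon r_k$. Moving its ends to the center lines of their pads preserves a bound of this form. By additivity of $\delta$, the function $\varphi-u$ oscillates by at most $C\varepsilon r_k$ on the box spanned by $(-x_k,r_k\sigma)$ and $(x_k,r_k\sigma_ie_i)$.

Two of these boxes meet if they have the same $\sigma$, or the same $\sigma_ie_i$. Since $d-1\ge2$, their union is connected. This proves (11).

*Step 2: the case $k=0$.* All pads lie in $B(0,10L)$. On $B(0,40L)$, let $f$ be $\varphi_0$ clamped between the smallest and largest 1-Lipschitz extensions of $u+\varphi_0(0)$ from $B(0,10L)$. By Lemma 11(1), $f=\varphi_0$ on the boundary of $B(0,40L)$. Put $f=\varphi_0$ outside.

The inequalities $\xi(\varphi)\ge\xi(f)$ and $\xi^0(\varphi_0)\ge\xi^0(\varphi)$ give

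$$\pi(f-\varphi)\le\xi^0(\varphi_0-f)\le CL^d\le\varepsilon q_0r_0$$

for large $K$. The left side is at least the sum of $\delta$ over all planted pairs, minus $C\varepsilon\sum_jq_jr_j$. This proves (12) for $k=0$.

Apply (12) to the reversed pairs. Along $y=r_0e_1$, the potential falls by at least $2L-C\varepsilon r_0$ on each of $[-8L,-6L]$ and $[6L,8L]$. Combining this with (11) and the Lipschitz bound gives

$$|\varphi(\pm9L,y)-\varphi(0)\mp L|\le4L+Cr_0\qquad(\|y\|_\infty\le r_0). \tag{13}$$

*Step 3: a competitor inside $\Gamma_k$.* Assume (12) for some $k<k_*$. Let $\bar x=\min(x_k,2L)$, and define the *core*

$$H=[-\bar x,\bar x]\times[-2r_{k+1},2r_{k+1}]^{d-1}.$$

It contains all later stages and the last pair, while stages up to $k$ lie outside $\Gamma_k$. Let $\psi^-$ and $\psi^+$ be the smallest and largest 1-Lipschitz extensions of $u+\gamma_k$ from $H$.

We claim that $\psi^-\le\varphi\le\psi^+$ on $\partial\Gamma_k$. Equivalently,

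$$|\varphi(z)-u(z')-\gamma_k|\le\|z-z'\|\qquad(z\in\partial\Gamma_k,\ z'\in H). \tag{14}$$

If $z$ has $x=\pm9L$, this follows from (13) and $|\gamma_k-\varphi(0)|\le Cr_0$, with a margin of at least $2L-Cr_0$.

Otherwise $z$ has $|y_i|=3r_k/4$ for some $i$. Let $z''$ be $z'$ with that coordinate replaced by the coordinate of $z$. By (11),

$$|\varphi(z'')-u(z')-\gamma_k|\le r_k/4+C\varepsilon r_k\le\|z''-z'\|.$$

Since $\|z-z'\|=\|z-z''\|+\|z''-z'\|$, inequality (14) follows.

We can therefore define a 1-Lipschitz function $f$ by clamping $\varphi$ between $\psi^\pm$ on $\Gamma_k$ and keeping $f=\varphi$ elsewhere. It equals $u+\gamma_k$ on $H$.

*Step 4: the induction step.* Let $\theta=\varphi-f$. By (11), $|\varphi-u-\gamma_k|\le Cr_k$ on $H$, so $|\theta|\le Cr_k$ everywhere.

Consider a line in $\Gamma_k$ parallel to the first axis. For $|x|\le\bar x$, both $x-\varphi$ and $x-f$ are nondecreasing, and their ranges have length at most $Cr_k$. Beyond $\pm\bar x$, the function $\psi^+$ rises and $\psi^-$ falls at unit rate as we move outward. There $\theta=(\varphi-\psi^+)_+-(\psi^--\varphi)_+$ is a difference of monotone functions bounded by $Cr_k$. So $\theta$ has variation at most $Cr_k$ on the line, and $\theta/C\in\mathcal F$.

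Optimality of $\varphi$ and Lemma 11(3) now give, for large $K$,

$$\pi(f-\varphi)\le\xi^0(\theta)\le C\mu_k\rho_k^{1/(2d)}\le\varepsilon q_{k+1}r_{k+1}.$$

The left side is at least the sum of $\delta$ over stage $k+1$, minus $C\varepsilon\sum_{j>k}q_jr_j$. This proves (12) for $k+1$, with a constant independent of $k$. □

**Theorem 13** *Assume (1). With high probability, every optimal assignment has a pair of length at least $c(\log n)^{1/(d-2)}$.*

PROOF. By Lemma 10 we may use the planted model. Write $r=r_{k_*}$ and $\gamma=\gamma_{k_*}$, let $x(z)$ denote the first coordinate of $z$, and fix any optimal assignment.

Suppose the partner of $a_*$ has $|y_i|\ge r$ for some $i$. Some shortest path to that partner begins by moving in coordinate $y_i$ until $|y_i|=r$. By (2) and (11),

$$\varphi(a_*)\le x(a_*)+\gamma-r+C\varepsilon r.$$

Similarly, if the partner of $b_*$ has $\|y\|_\infty\ge r$, then

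$$\varphi(b_*)\ge x(b_*)+\gamma+r-C\varepsilon r.$$

These cannot both hold, because $\|b_*-a_*\|\le x(b_*)-x(a_*)+C\varepsilon r$.

Hence one of $a_*,b_*$ has a partner with $\|y\|_\infty<r$. By Lemma 11(4), that partner is either the other of these two points or has $|x|\ge L$. In both cases the pair has length at least $L/2$. □

## V. SCHEDULING THE PATHS

Lengths are again measured in grid steps. Suppose an assignment has all lengths at most an integer $T$, and every cube with $3T$ vertices per side holds at most $k$ points of $X\cup Y$. The following schedule orders moves by a potential, in the spirit of the vertex ordering of [2].

**Schedule 14 (Local Transfer Schedule)** *Partition the grid into cubes of side $T$, truncated at the boundary. Color them with $3^d$ colors so that the concentric tripled cubes of each color are disjoint. Process the colors in turn, and the cubes of one color in parallel.*

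*For each cube, optimally reassign its initial vertices to their original set of partners. Let $(a_1,b_1),(a_2,b_2),\dots$ be the resulting pairs. Take a potential $\varphi$ for this subproblem, with minimum zero on the tripled cube. Let $S_0$ be the currently occupied subset of the tripled cube, and put $S_i=(S_{i-1}\setminus\{a_i\})\cup\{b_i\}$.*

*Choose a shortest path $z_0,z_1,\dots$ from $a_i$ to $b_i$. Move an agent from $z_j$ to $z_{j+1}$ at step*

$$\lfloor\varphi(z_j)\rfloor+(k+2)i-|\{z_1,\dots,z_j\}\cap S_{i-1}|$$

*of the phase for that color.*

**Lemma 15** *Schedule 14 is a collision-free plan of at most $C(T+k^2)$ steps. Its total distance is at most the length of the given assignment.*

PROOF. Each path stays in its tripled cube, and $\varphi$ rises by one along each of its edges. Head-on collisions are therefore impossible.

All moves of path $i$ into or out of a vertex $z$ occur during

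$$\lfloor\varphi(z)\rfloor+(k+2)i+[-k-1,0].$$

These intervals are disjoint and increase with $i$. Suppose $z$ is interior to path $i$. If $z\notin S_{i-1}$, an agent arrives and leaves one step later. If $z\in S_{i-1}$, the occupant leaves in the step in which another agent arrives. Also, $a_i\in S_{i-1}$ and $b_i\notin S_{i-1}$, because $X$ and $Y$ are disjoint.

By induction on $i$, the occupancy of $z$ after the $i$th interval agrees with $S_i$. Every departure is from an occupied vertex, and no vertex ever holds two agents.

Each path edge is traversed once for its path, and reassignment does not increase total length. Each phase takes at most $3dT+(k+2)k$ steps. □

**Theorem 16** *Let $d\ge3$ and assume (1). With high probability,*

$$c\lambda(\log n)^{1/(d-2)}\le T_{\rm dist}\le C\lambda(\log n)^{1/(d-2)}$$

*and*

$$c\lambda(\log n)^{1/d}\le T_{\min}\le C\lambda(\log n)^{1/d}.$$

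*Schedule 14 attains the upper bound on $T_{\rm dist}$ from any optimal assignment.*

PROOF. By Chernoff's bound and the transfer bounds, every cube of side $C\lambda\log n$ holds at most $k=(\log n)^{d+1}$ points with high probability. By (1), $k^2\le\lambda$. Corollary 9 and Lemma 15 give the upper bound on $T_{\rm dist}$.

The starting and final vertices of the agents in a distance optimal plan form an optimal assignment. Theorem 13 therefore gives the lower bound.

For $T_{\min}$, we use the theorem of Shor and Yukich [8], in the form given in [9]. For $d\ge3$, with probability at least $1-n^{-2}$, the empirical measure of $n$ independent uniform points in $[0,1]^d$ can be coupled to the uniform measure with displacement at most $C(\log n/n)^{1/d}$.

Round one successful outcome to a fixed multiset $Z$ of grid vertices. With probability at least $1-n^{-2}$, a sample of $n$ independent uniform vertices can be matched to $Z$ using lengths at most $C\lambda(\log n)^{1/d}$. The least number of sample points left unmatched under this restriction thus has mean at most $1/n$.

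By Hall's theorem, that number is a maximum of affine functions of the sample's multiplicity vector. Replace repeated samples by fresh uniform vertices to obtain a uniform $n$-set. Given this set, the expected multiplicity vector is its indicator. Jensen's inequality shows that the mean is also at most $1/n$ for a uniform $n$-set; this is Hoeffding's comparison [18]. Hence both $X$ and $Y$ can be matched to $Z$ with high probability. Composing the matchings and applying Lemma 15 gives the upper bound on $T_{\min}$.

Finally, take $n^{1-o(1)}$ disjoint cubes, each expected to hold $(\frac12+o(1))\log n$ goals. In the independent model, each has no goal and has an initial vertex in its central half with probability at least $n^{-0.6}$. Some cube has this property except with probability $\exp(-n^{0.3})$. The transfer bounds give the lower bound on $T_{\min}$. □

## VI. CONCLUSION AND OPEN PROBLEMS

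For random formations satisfying (1) on obstacle-free grids of dimension $d\ge3$, distance optimality multiplies the convergence time by

$$\Theta\big((\log n)^{2/(d(d-2))}\big).$$

The conflict between distance and time exhibited in [1] thus occurs in almost every such instance, but costs only a power of $\log n$. Any optimal assignment, followed by Schedule 14, is as fast as a distance optimal plan can be, up to a constant factor.

Several cases are not covered. Proposition 7 needs shifts that are small compared with the spacing of the agents, which is the main reason for (1); we do not know whether Theorem 16 holds at constant density. Our concentration estimates give nothing for $d=2$, so the planar experiments of [1] lie outside the theorem, as do grids with obstacles. Finally, Section IV uses the box geometry of shortest grid paths, so for Euclidean distances we have proved only the upper bound.
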